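# The Complexity of MAXPROB Planning in Exploding Blocks World

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search for maximizing goal probability (MAXPROB) was introduced with experiments on a single domain, Exploding Blocks World (EBW), which has remained a standard benchmark. To our knowledge, the complexity of the domain itself has never been determined.

This paper determines it. Dead ends of EBW can be recognized exactly in polynomial time. Deciding whether a proper policy exists is NP-complete, and it reduces to classical planning in the determinization where every possible explosion happens. It is even NP-hard to tell goal probability 1 from goal probability at most $2^{-n^{1-\varepsilon}}$ with $n$ blocks, which limits every efficient admissible heuristic. Our main result is that MAXPROB in EBW is PSPACE-complete, even with the competition's fixed probabilities, an undamaged start state, and a fully specified goal.

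## Introduction

Many probabilistic planning problems have no *proper* policy, one that reaches the goal with probability 1. Kolobov et al. (2011) made such problems accessible to heuristic search. They cast goal probability maximization as a generalized stochastic shortest path problem and solved it with the FRET framework, guided by the incomplete dead-end detector SixthSense (Kolobov, Mausam, and Weld 2010). Their test bed was EBW (Younes et al. 2005; Bryce and Buffet 2008). They noted that its problems need not have a proper policy, solved 6 of the 15 competition instances, and looked to stronger admissible heuristics for further progress. Later work refined the algorithms and kept the benchmark (Steinmetz, Hoffmann, and Buffet 2016).

How much of this difficulty belongs to the domain itself? Known results do not say. General factored probabilistic planning is EXPTIME-complete, even for probability 1 (Littman 1997; Rintanen 2004), but the proofs use actions designed to simulate Turing machines. Domain-by-domain analyses cover classical benchmarks (Helmert 2003). In the classical Blocks World, finding a plan is easy and minimizing its length is NP-hard (Gupta and Nau 1992), but MAXPROB ignores length. As far as we know, the generic EXPTIME upper bound is all that has been established for EBW.

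We obtain the following results:

- We give a polynomial-time test that recognizes all dead ends of EBW.
- We show that a proper policy exists exactly when one determinization has a plan, and that $O(n^3)$ moves suffice for that plan. EBW is a standard example of the failure of determinization (Little and Thiébaux 2007). For this question, however, keeping the *least* likely outcome of each action is exact.
- We show that proper policy existence is NP-complete and that approximating the goal probability within a factor of $2^{n^{1-\varepsilon}}$ is NP-hard. A factor of $2^{O(n)}$ is trivial.
- We prove that comparing the optimal goal probability with a given threshold is PSPACE-complete.

## Background

**MAXPROB MDPs.** In a finite MDP with goal states, let $p^*(s)$ be the highest probability of reaching a goal from $s$. Some stationary deterministic policy attains it in every state (Puterman 1994). State $s$ is a *dead end* if $p^*(s)=0$, and it has a proper policy if $p^*(s)=1$. A heuristic is *admissible* if it never underestimates $p^*$.

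**Exploding Blocks World.** We use the rules of the 2008 competition, with no block allowed to be put on itself. There are $n$ blocks arranged in towers on a table. Each block is *armed* or *spent*. Each block, and the table, is *intact* or *destroyed*. A block is *clear* if nothing is on it.

A *move* picks up a clear intact block $x$ and puts it on another clear intact block or on the intact table. The destination may be the place $x$ came from. If $x$ is armed, it *explodes* with probability $1/10$ on a block and $2/5$ on the table. An explosion destroys the destination and leaves $x$ on it, intact and spent. A move without an explosion is *quiet*.

The goal is a consistent set of facts "$x$ is on $y$" and "$x$ is on the table". Destroyed blocks may take part in them. Picking up a block is deterministic and makes no such fact true, so nothing is lost by treating a move as one action. The goal is *complete* if it prescribes a support for every block. A state is *fresh* if all blocks are armed and nothing is destroyed.

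Our upper bounds hold for all states and goals. Our lower bounds use fresh start states and complete goals.

**Example.** Let $a$ be on $b$, $b$ on $c$, and $c$ on the table in a fresh state, and let the goal be to swap $a$ and $b$. The only useful first move puts $a$ on the table. If it explodes, the state is a dead end. Otherwise, moving $b$ to the table, $a$ to $c$, and $b$ to $a$ succeeds whatever explodes. Hence $p^*=3/5$. With one extra block on the table, $a$ can wait on that block instead, and $p^*=1$.

## Dead Ends and Proper Policies

Once the table is destroyed, blocks must be shuffled among a limited number of stacks. We begin with an elementary fact about this situation.

**Lemma 1.** *Let at most $n$ intact blocks be moved quietly among $k$ stacks with fixed intact supports. If $k\ge3$, any arrangement can be turned into any other in $O(n^2)$ moves. If $k\le2$, at most $n+1$ arrangements are reachable, each within $n$ moves.*

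*Proof.* For $k\ge3$, gather the blocks on stack 1. Transfer them to stack 3 in a fixed order, uncovering each by shuttling blocks between stacks 1 and 2. Moves are reversible, so any two arrangements are connected through this one. For $k=2$, the sequence read up one stack and down the other never changes. The case $k<2$ is trivial. □

**Theorem 2.** *Whether an EBW state is a dead end can be decided in polynomial time.*

*Proof.* Suppressing the explosions in a play leaves its moves legal, so we need only decide whether the goal can be reached quietly.

Call destroyed blocks, blocks beneath them, and a destroyed table *frozen*. A frozen object never moves or receives a block. If a currently false goal fact mentions one, the state is a dead end. Assume there is no such fact.

A *foot* is an unfrozen block directly on a frozen support. It is *temporary* if the goal prescribes another support for it, and *permanent* otherwise. The goal links the unfrozen blocks into chains, and each permanent foot is the bottom of its chain. If the table is intact, we move all unfrozen blocks except the permanent feet to the table and build the chains.

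Otherwise every unfrozen block belongs to a stack that starts at a foot, and moving a foot abolishes its stack. With at most two stacks, only $O(n)$ arrangements are reachable, and we list them. With at least three, let $k$ be the number of permanent feet.

- If $k\ge2$, every arrangement $T$ of the unfrozen blocks on the permanent feet is reachable, and one of them satisfies the goal. Without temporary feet this is Lemma 1. Otherwise, abolish all temporary stacks but one, with foot $f$. By Lemma 1, build $T$ without $f$, with the blocks above $f$ shifted to another permanent stack. Then move $f$ and shift them back.
- If $k=0$, the state is a dead end, because the last foot has nowhere to go.
- If $k=1$, a successful play ends with a single stack, which has the permanent foot at the bottom and a temporary foot $f$ on top. Every such stack is reachable: apply the first case with $f$ treated as permanent, then move $f$. It remains to test whether the chains can be concatenated with these two ends, which is immediate. □

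Detonating a block on purpose is a familiar tactic in EBW. The next theorem shows that it accounts for every problem with a proper policy. An *explosive plan* is a sequence of moves that reaches the goal when every move of an armed block explodes.

**Theorem 3.** *A state has a proper policy if and only if it has an explosive plan. If so, it has an explosive plan of length $O(n^3)$.*

*Proof.* Follow a deterministic proper policy and let every armed move explode. This trajectory has at most $n$ random events, so it has positive probability and must reach the goal.

Conversely, follow an explosive plan. Whenever an armed block fails to explode, pick it up and put it down in the same place. With probability 1 it eventually explodes, producing the state the plan expects.

For the length bound, call a move *special* if it moves an armed block or takes a block off a destroyed block or the destroyed table. An explosive plan has at most $3n$ special moves. Consider a segment without any, and let $X$ be the blocks it moves. They are spent and intact, they occupy the tops of towers, and they rest on intact supports. If the table is intact, the segment can be replaced by $2n$ moves through the table. Otherwise Lemma 1 replaces it by $O(n^2)$ moves, the supports being the intact tower tops left after deleting $X$. □

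## Heuristics for EBW

Theorem 2 provides a perfect dead-end heuristic. We now show that, in the worst case, no efficient admissible heuristic can add much to it. From here until the end of the hardness proof, goals are complete.

**Definition** A block is *in place* if it and all blocks beneath it are on their goal supports. A *pad* is a block that is in place and is the top of its goal tower.

**Definition** A move of an armed block is *final* if it goes onto a block that is its goal support and is in place. It is *insured* if it goes onto a pad. Every other move of an armed block, including every move to the table, is a *gamble*.

An explosion in a final move destroys a block that has already received its goal successor. An explosion in an insured move costs only the pad. Gambles are different.

**Lemma 4.** *An exploding gamble onto a block produces a dead end. So does an exploding gamble onto the table, if afterwards some block that belongs on the table is not on it.*

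*Proof.* Let $y$ be the destroyed block. If $y$ is not in place, it never will be. Otherwise $y$ has a goal successor, which is not on $y$ and can no longer be put there. The same argument applies to the table. □

In the constructions we list towers in the order in which their blocks are handled: **initial towers from the top down, goal towers from the bottom up**. Each occurrence of $\circ$ denotes a new block that starts alone on the table. Every initial tower with several blocks has a bottom block that does not belong on the table. Therefore none of its blocks is in place before it has moved.

**Theorem 5.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish EBW problems with $p^*(s_0)=1$ from those with $p^*(s_0)\le2^{-n^{1-\varepsilon}}$. In particular, proper policy existence is NP-complete.*

*Proof.* Membership in NP follows from Theorem 3. For hardness we reduce from CLIQUE (Karp 1972), using vertex tasks that unlock pair tasks, as in precedence-constrained scheduling (Lenstra and Rinnooy Kan 1978).

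Take a graph on $\nu$ vertices, a clique size $2\le k<\nu$, and a parameter $g$. Put $K=\nu^2+2g$ and $b=(k+1)\big(k^2-\binom k2\big)$. Let $r_{uv}=K(k+1)$ if $uv$ is an edge, and $r_{uv}=Kk$ otherwise. The initial towers are:

- $Kb$ single blocks, which are also goal towers and hence pads;
- for each vertex $v$, a tower of $Kk^2$ *loads*, then keys $\kappa_{vu}$ for $u\ne v$, then a *seal*;
- for each pair $\{u,v\}$, a tower of $r_{uv}$ *$u$-locks*, $r_{uv}$ *$v$-locks*, and $r_{uv}$ *caps*.

The remaining goal towers are:

- $(\circ,\ \kappa_{vu},\ \text{the $v$-locks of }\{u,v\})$ for each ordered pair;
- $(\circ,\ \text{cap})$ for each cap;
- $(\circ,\ \text{all seals},\ \text{all loads})$.

*Suppose there is a $k$-clique.* Process the vertices one at a time, clique first. Put each load of the current vertex on an unused pad and make the final moves of its keys. Then dismantle, by final moves, every pair tower whose two vertices have been processed. Its caps become new pads.

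Let $B_j$ be the number of pads obtained, minus the number needed, once the loads of vertex $j+1$ have been put down. The choice of $b$ gives $B_k=0$. For $j<k$ we have $B_{j+1}-B_j=K((k+1)j-k^2)<0$. For $j\ge k$ the difference is at least $K(kj-k^2)\ge0$. So the pads never run out. Final moves of the seals and loads finish the job, and $p^*(s_0)=1$.

*Suppose there is no $k$-clique.* In a successful play, consider the first moment when all loads of $k+1$ vertices have moved. Let $S$ be the first $k$ of these vertices. No key or seal of a vertex outside $S$ has moved.

Let $Y$ consist of the $Kk^2(k+1)$ loads of the $k+1$ vertices, together with some locks. For each pair $\{u,v\}\not\subseteq S$ from whose tower a cap has moved, include the $r_{uv}$ locks of one endpoint outside $S$. Let $Z$ be the total number of these locks.

Every block in $Y$ has moved, and none has made a final move. Each has therefore gambled, or destroyed a pad, or sits armed on an intact pad. Different blocks account for different pads.

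The number of blocks that have been pads so far is at most
$$Kb+\nu^2+Z+K\Big((k+1)\tbinom k2-1\Big).$$
The terms count initial pads, tops of lock towers, caps of pairs not inside $S$, and caps of pairs inside $S$. Subtracting this from $|Y|$ shows that the play has made at least $K-\nu^2=2g$ gambles.

By Lemma 4, a successful play has at most one exploding gamble, the one that destroys the table. So either the first $g$ gambles or the next $g$ are all quiet, and $p^*(s_0)\le2(9/10)^g$. Since $n=O(K\nu^3)$, taking $g$ to be a large enough fixed power of $\nu$ proves the claim. □

Thus, unless P = NP, every polynomial-time admissible heuristic returns at least 1 on some problems whose true value is at most $2^{-n^{1-\varepsilon}}$. The gap is nearly the largest possible. Unstacking and rebuilding takes at most $2n$ moves, so every fresh state has $p^*\ge(3/5)^{2n}$.

## The Complexity of MAXPROB

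**Theorem 6.** *Given an EBW problem and a rational $\theta$, deciding whether $p^*(s_0)\ge\theta$ is PSPACE-complete.*

Letting chance play the universal quantifiers of a formula is a standard idea (Papadimitriou 1985), used for instance for the Canadian traveler problem (Fried et al. 2013). EBW puts an obstacle in its way. The agent can always turn a quiet outcome into an explosion, so the quiet outcome is never worse. Chance therefore cannot choose between two incomparable situations.

We get around this by making the agent record the outcomes itself. Pads will be for sale in bundles, one bundle per literal, at a price of two gambles per pad. The agent needs pads to disarm blocks that belong on the table. A *coin* block may destroy one extra pad, and an optimal agent must then buy a slightly larger bundle. It will not buy that bundle otherwise, because the surplus might go to waste. Finally, each clause is a cyclic deadlock of the kind studied by Gupta and Nau (1992), which is broken if one of its literals has been bought.

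**The Formula.** We reduce from deciding the truth of
$$\Psi=\exists x_1\forall y_1\cdots\exists x_\nu\forall y_\nu\ \varphi,$$
where $\varphi$ is in CNF and each clause has two or three distinct literals. This problem is PSPACE-complete (Stockmeyer and Meyer 1973). We add the clause $v\vee\neg v$ for every variable $v$ and fix an order of the clauses.

Let $R$ be the number of clauses plus one, so $R>\nu$. Set $r_\ell=R+1$ for the literals $\ell=y_i$, and $r_\ell=R$ for all others.

**Initial Towers.**

- Each literal $\ell$ has a tower consisting of a *lid* $\lambda_\ell$, then $2r_\ell$ *loads*, then $r_\ell$ *caps*. The first loads are the pairs $\alpha_{C,\ell},\beta_{C,\ell}$ for the clauses $C$ containing $\ell$, in clause order. The rest are *fillers*, and there is at least one.
- The *spine* is a single tower that starts with $\nu$ rounds. Round $i$ consists of a key $\kappa_i$, a *coin* $c_i$, a block $d_i$, and $2R$ groups. Each group is a *base* followed by three *riders*. After the rounds come $e_0,e_1,e_2,w,z$, and then the *roofs* required below.
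- For each load there is one *bench*, alone on the table.

**Goal Towers.** Each occurrence of $\triangle$ denotes a different roof.

- Each cap has a tower $(\circ,\text{cap})$, each group has a tower $(\text{base},\text{its riders},\triangle)$, and $z$ stands alone.
- One tower is $(\circ,L_1,\dots,L_\nu,\triangle)$, where $L_i=\kappa_i,\lambda_{x_i},\lambda_{\neg x_i},d_i,c_i,\lambda_{y_i},\lambda_{\neg y_i}$.
- For $j=0,1,2$, tower $G_j$ starts with $\circ,e_j$. Each clause $C=\ell_0\vee\dots\vee\ell_{k-1}$ in turn appends $\beta_{C,\ell_{j+1}},\alpha_{C,\ell_j}$ to $G_j$ for every $j<k$, with indices modulo $k$. Then $G_0$ receives the fillers, tower by tower, followed by the benches and $w$. Each $G_j$ ends with $\triangle$.

The threshold is
$$\theta=(\gamma q^{4R})^\nu,\qquad\text{where } q=0.9\ \text{ and }\ \gamma=0.9+0.1q^2.$$
The problem and $\theta$ have polynomial size. We write $\xi_i=1$ if the first move of $c_i$ explodes, and $\xi_i=0$ otherwise.

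**Lemma 7.** *If $\Psi$ is true, then $p^*(s_0)\ge\theta$.*

*Proof.* To *buy* $\ell$ is to put its loads on separate benches and make the final moves of its caps. This succeeds with probability $q^{2r_\ell}$ and yields $r_\ell$ pads. Play round $i$ as follows, using final moves except where stated.

1. Move $\kappa_i$ and the lids of $x_i$ and $\neg x_i$. Buy the literal chosen by a winning strategy for $\Psi$.
2. Put $c_i$ on a pad. Move $d_i$, then $c_i$, then the lids of $y_i$ and $\neg y_i$.
3. Buy $y_i$ if $\xi_i=1$, and $\neg y_i$ otherwise. There are now exactly $2R$ intact pads.
4. For each group, put the base on an intact pad repeatedly until it explodes. Put it on the table and move its riders.

The round succeeds with probability $q^{2R}(0.9q^{2R}+0.1q^{2R+2})=\gamma q^{4R}$.

The rest of the play carries no risk. Move $e_0,e_1,e_2$ and handle the clauses in order. When the turn of $C$ comes, all its $\alpha$-blocks are clear. Some $\ell_j\in C$ has been bought, so $\beta_{C,\ell_j}$ is clear too. Move $\beta_{C,\ell_j}$ and $\alpha_{C,\ell_{j-1}}$ to $G_{j-1}$. Now $\beta_{C,\ell_{j-1}}$ is clear, and we continue around the cycle.

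Then move the fillers, the remaining caps, the benches, and $w$. Put $z$ on the table, which is not needed again, and move the roofs. □

## Hardness Proof

For the converse we must control all policies, including those that interleave rounds, reuse pads, or undo their own work. We define a potential that bounds the probability of success and starts at exactly $\theta$. A policy that attains $\theta$ can never let the potential fall in expectation, and this will force it to play the formula game.

Let $\tau$ be the moment when $e_0$ first becomes clear. In this section, histories end at or before $\tau$. Up to $\tau$:

- every pad is a cap;
- no load can make a final move;
- $z$ is off the table, so every exploding gamble produces a dead end.

**Definition** A history is *live* if no gamble in it has exploded. A block is *pending* if it has never moved, or is armed and sits on a pad. A base is *unpaid* if it is armed and has never been on the table. A literal is *touched* if one of its loads has moved.

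Put $W=0$ on histories that are not live. On live histories put
$$W=\gamma^{\,J}q^{\,E},\qquad E=\tfrac23U+2\Delta-\Lambda,$$
where

- $J$ counts the coins that have not moved;
- $U$ counts the pending riders of unpaid bases;
- $\Delta$ counts the destroyed caps;
- $\Lambda$ counts the loads that are not pending.

Initially $J=\nu$ and $U=6R\nu$, so $W=\theta$.

Call a move *permitted* if it is a move of a spent block, a final move, an insured first move of a coin, an insured move of a base, or a gamble by a load.

**Lemma 8.** *From a live history before $\tau$, no move increases $W$ in expectation. Every move that is not permitted strictly decreases it in expectation.*

*Proof.* Moving a spent block changes none of the four counts. Neither does a final move. Indeed, the moved block is not a load or a base, and its destination is not a cap. If it is a rider, its base is on the table and so is paid. If it is a coin $c_i$, it has moved before, because its goal support $d_i$ starts beneath it.

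A quiet insured move leaves the block pending, so it does not decrease $E$. An exploding insured move adds 2 to $E$ through $\Delta$. Apart from this, a move lowers $E$ by at most 1 for a load, at most $2/3$ for a rider, and at most 2 for a base that becomes paid. It does not lower $E$ in any other case.

These observations give the following bounds on the expected factor by which $W$ changes. The last row also uses $1/\gamma<q^{-2/3}$.

| Move | Bound |
|---|---|
| Insured first move of a coin | $(0.9+0.1q^2)/\gamma=1$ |
| Insured move of a base | $0.9+0.1=1$ |
| Gamble by a load | $0.9/q=1$ |
| Any other insured move | $0.9+0.1q<1$ |
| Gamble by a base onto the table | $0.6/q^2<1$ |
| Any other gamble | $0.9\,q^{-2/3}<1$ |

□

**Lemma 9.** *A live history ending at $\tau$ has $W\ge1$. If $W=1$, the destroyed caps are exactly the caps of the touched literals. If in addition the resulting state has a proper policy, every clause contains a touched literal.*

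*Proof.* Suppose $P$ caps and $M$ loads have moved, and $o$ armed loads and riders sit on pads. A cap can move only after all loads of its tower, so $M\ge2P$. Occupied pads are intact, so $o\le P-\Delta$. All coins and riders have moved by $\tau$. Hence $J=0$ and
$$E\le2\Delta+o-M\le-(P-\Delta)-(M-2P)\le0.$$
Equality requires $P=\Delta$ and $M=2P$. The latter means that all caps of every touched literal have moved. This proves the first two claims.

Now let $W=1$, and suppose that $C=\ell_0\vee\dots\vee\ell_{k-1}$ has no touched literal. Let $X$ consist of the $\alpha$-blocks of $C$, the fillers of untouched literals, and $w$. None has moved yet, and all must move for the goal to be reached. Consider the first move of a member of $X$.

This move is not final. The goal support of each $\alpha$-block lies beneath another member of $X$. The fillers and $w$ belong above $\alpha_{C,\ell_0}$ in $G_0$.

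It is not insured either. The caps of touched literals are destroyed, the other caps lie beneath fillers in $X$, and $z$ and the roofs lie beneath $w$.

So the move is a gamble made while $z$ is off the table. By Lemma 4 it leads to a dead end with positive probability, and no policy is proper. □

**Lemma 10.** *If $p^*(s_0)\ge\theta$, then $\Psi$ is true.*

*Proof.* Fix a deterministic optimal policy and consider only histories that have positive probability under it. Let $p(h)$ be its probability of success given history $h$.

Success requires reaching $\tau$ on a live history, where $W\ge1$. By Lemma 8, $W$ stopped at $\tau$ is a nonnegative supermartingale. Optional stopping gives $p(h)\le W(h)$ for every $h$.

At the start, $p\ge\theta=W$. Whenever $p(h)=W(h)$ before $\tau$, the next history $h'$ satisfies
$$W(h)=\mathbb E\,p(h')\le\mathbb E\,W(h')\le W(h).$$
By induction, $p=W$ on all histories, and only permitted moves are made from live histories before $\tau$. We draw four consequences.

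*(a) Every live history extends to a live history ending at $\tau$, with the remaining $\xi_i$ chosen freely as they arise.* Since $p=W>0$, some live extension reaches the next first move of a coin, or $\tau$ if no coin remains. That move cannot be final, so it is insured, and both its outcomes are live.

*(b) At $\tau$, the touched literals of a live history form an assignment that satisfies $\varphi$, and*
$$\sum_{i=1}^\nu y_i=\sum_{i=1}^\nu\xi_i. \tag{1}$$
The first move of a rider must be final, so its base is then on the table. With permitted moves, a base gets there only after exploding on a pad. The only other permitted way to destroy a cap is the first move of a coin. By Lemma 9,
$$\sum_{\ell\text{ touched}}r_\ell=\Delta=2R\nu+\sum_i\xi_i .$$
Lemma 9 applies in full because $1\le W=p\le1$. So every clause contains a touched literal, including the clauses $v\vee\neg v$. Since $R>\nu$, the equation allows at most $2\nu$ touched literals. Hence each variable has exactly one, and the equation becomes (1).

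*(c) We have $y_i=\xi_i$, and at the end of round $i$ all caps of the true literals of $x_1,\dots,y_i$ are destroyed.* Here round $i$ ends with the first move of its last rider. The first move of a lid must be final. Therefore a literal of $x_j$ can be touched only after $\kappa_j$ has moved, and a literal of $y_j$ only after $c_j$ has moved.

At the end of round $i$, exactly $2Ri+\sum_{j\le i}\xi_j$ caps are destroyed. They all belong to touched literals of $x_1,\dots,y_i$, and by (a) and (b) there is at most one such literal per variable. Fewer than $2i$ of these literals have at most $(2i-1)R+i<2Ri$ caps. So all $2i$ values are already fixed, and
$$\sum_{j\le i}y_j\ge\sum_{j\le i}\xi_j .$$
Extend the history with all later $\xi_j=0$. Equation (1) then gives the reverse inequality. Equality for every $i$ proves both parts of (c).

*(d) The value of $x_i$ is fixed before $\xi_i$ is revealed.* The first move of $c_i$ goes onto an intact cap of a touched literal. By (c), earlier variables have no such cap left, and variables after $x_i$ cannot yet be touched. So a literal of $x_i$ has been touched.

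Suppose $\Psi$ were false. By (a) and (d), we could choose each $\xi_i$ to be the universal player's winning reply to $x_1,y_1,\dots,x_i$. By (c) the resulting assignment would falsify $\varphi$, contradicting (b). □

Lemmas 7 and 10 establish the hardness in Theorem 6.

## Membership Proof

The upper bound rests on the fact that EBW is deterministic between explosions. We apply the path-doubling method for deterministic MDPs (Papadimitriou and Tsitsiklis 1987) once for each possible number of explosions.

There are $N=2^{\mathrm{poly}(n)}$ states. Let the *level* of a state be its number of spent blocks. Quiet moves preserve the level, and explosions raise it by one. We compute $p^*$ level by level, from $n$ down to 0.

Let $\omega$ be a sequence of quiet moves, none made from a goal state. Suppose it has $a$ armed moves onto blocks and $b$ onto the table. The probability that it stays quiet is $d(\omega)=(9/10)^a(3/5)^b$. Let $f(\omega)$ be the probability of leaving $\omega$ by an explosion and then reaching the goal under optimal play. This number depends only on $p^*$ at the next level, and
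$$f(\omega\omega')=f(\omega)+d(\omega)f(\omega').$$

Let table $F_j$ hold, for each $(s,s',a,b)$, the largest $f(\omega)$ over sequences from $s$ to $s'$ with these counts and at most $2^j$ moves. It also holds their common value of $d$. The identity above computes $F_{j+1}$ from $F_j$, by maximizing over the midpoint and the split of the counts.

For a non-goal state $s$, the value $p^*(s)$ is the maximum of the following quantities, where $\omega$ starts in $s$:

- $f(\omega)$;
- $f(\omega)+d(\omega)$, if $\omega$ ends in a goal;
- $f(\omega)+d(\omega)f(\omega')/(1-d(\omega'))$, if $\omega'$ is a cycle at the end of $\omega$ with $d(\omega')<1$.

Some policy achieves at least each of these quantities. Conversely, within $N$ moves the quiet trajectory of an optimal stationary deterministic policy reaches a goal, runs out of moves, or closes a cycle. A cycle with $d=1$ contributes nothing and is covered by the first case. So $p^*$ on the current level can be read off $F_{\lceil\log_2N\rceil}$.

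The whole computation is a chain of $O(n\log N)=\mathrm{poly}(n)$ transformations of tables. Store the entries as unreduced fractions. Each transformation multiplies their length by at most a constant, so all tables have size $2^{\mathrm{poly}(n)}$.

Integer addition, subtraction, multiplication, and comparison need only logarithmic space. Each transformation therefore needs only $\mathrm{poly}(n)$ work space. We compose the transformations by recomputing input bits on demand, which takes polynomial space in total, and compare $p^*(s_0)$ with $\theta$. This completes the proof of Theorem 6. □

## Conclusion

We classified the three basic questions about goal probability in Exploding Blocks World. Whether it is positive can be decided in polynomial time, whether it equals 1 is NP-complete, and whether it reaches a given threshold is PSPACE-complete. For solvers such as FRET, the first two results supply an exact dead-end test and an exact classical test for states of value 1. Unless NP = PSPACE, lower bounds on the remaining values do not in general have short certificates.

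The hardness results concern the worst case over the domain and say nothing about the particular competition instances. Our PSPACE-hardness proof also uses an exact, exponentially small threshold. We leave open whether approximating the goal probability within a constant, which is NP-hard by Theorem 5, is PSPACE-hard as well.
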